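\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Computational Cost of Truthfulness in Combinatorial Procurement
with XOR Minded Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With single minded sellers, any monotone approximation algorithm yields a
truthful procurement auction. We show that a second bundle per seller can
put good approximations out of reach of truthful auctions. Each of $N$
sellers supplies at most one of two publicly known disjoint bundles. The
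objective is the total production cost, in the worst case over bids. On a
simple class of vertex cover markets there is a $2$-approximation algorithm,
but no deterministic polynomial time truthful auction has ratio
$N^{1/4-\epsilon}$ unless $\NP=\RP$. On this class we give a deterministic
truthful auction with ratio $2N$ and a universally truthful one with constant
ratio. On a second, specially constructed class with bounded costs, an
algorithm has ratio $1+o(1)$, and the same lower bound holds even for
auctions that are truthful in expectation. With up to four, possibly
overlapping, bundles per seller, the deterministic gap becomes $2$ against
$2^{\mathrm{poly}(N)}$ unless $\PP=\NP$.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
A buyer who runs a combinatorial procurement auction must select bids that
cover her requirement cheaply, which is NP-hard. She must also make truthful
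bidding attractive. For single minded sellers the two tasks combine well.
Following Myerson \cite{Mye81}, Ledyard \cite{Led07} and Gujar and Narahari
\cite{GN09} reduce the design of an optimal auction, under regularity, to
winner determination with virtual bids. When that problem is too hard, a
monotone approximation algorithm can replace the exact one without harming
incentives \cite{LOS02}.

Gujar and Narahari ask whether the single minded theory extends to
\emph{XOR minded} sellers, who can supply either of two disjoint bundles.
Their proposal, OCAX, scores the two bids of a seller as if they came from
two different sellers. They check the required condition on cross
derivatives everywhere except on the boundary where a seller changes from
one bundle to the other. For costs uniform on $[0,\bar c]$, virtual costs are
twice the true costs, so OCAX selects a cheapest allocation and is truthful
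with Vickrey--Clarke--Groves (VCG) payments. It is then natural to ask whether
an approximation can again replace the exact solution. We show that in
general it cannot, and that the obstacle is precisely this boundary.

This is the smallest multi-parameter case of a basic question in algorithmic
mechanism design: can polynomial time truthful mechanisms approximate as well
as polynomial time algorithms?

\subsection{Contributions and Outline}
Nisan and Ronen \cite{NR07} showed that, in a broad family of cost
minimization problems, a truthful VCG-based mechanism is either exact or
arbitrarily bad. Their result leaves other mechanisms open. Minooei and Swamy
\cite{MS12} found such mechanisms for vertex cover when a seller owns several
vertices and has additive costs. Lehmann, O'Callaghan and Shoham \cite{LOS02}
observed that their greedy auction fails for bidders with two bundles. Lavi,
Mu'alem and Nisan \cite{LMN03} proved lower bounds under extra conditions,
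such as independence of irrelevant alternatives.

Separations that hold against all truthful mechanisms are known for public
projects \cite{PSS08} and for combinatorial auctions with rich valuations
\cite{DV12,DSS15,AKSW20}. Closest in spirit is a note of Dobzinski
\cite{Dob09}. In a variant of multi-unit auctions, it separates deterministic
truthful mechanisms both from algorithms and from universally truthful
mechanisms, and it asks for a natural setting with such a separation. In all
these separations, the number of private parameters of a bidder grows with
the instance. For one-parameter bidders, Chawla, Immorlica and Lucier
\cite{CIL12} rule out black-box transformations, which leaves open mechanisms
designed for the problem at hand.

We know of no earlier separation, for social cost or welfare, in which
every bidder has a constant number of options and private parameters. We prove
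the following, for $N$ sellers.
\begin{enumerate}
\item On \emph{graph markets}, a class of XOR minded markets with a
$2$-approximation algorithm, no deterministic polynomial time truthful
auction has ratio $N^{1/4-\epsilon}$ unless $\NP=\RP$
(Theorem~\ref{thm:main}).
\item With two bundles the loss is at most polynomial. A deterministic
algorithm with a finite ratio on all non-negative costs yields a
deterministic truthful auction with ratio $2N$ (Theorem~\ref{thm:upper}).
\item Graph markets have a polynomial time universally truthful auction with
ratio $24$ (Theorem~\ref{thm:random}). So, unless $\NP=\RP$, randomization is
worth a polynomial factor there.
\item On a specially constructed class of XOR minded markets with bounded
costs, an algorithm has ratio $1+o(1)$, while the lower bound of item~1 holds
even for truthfulness in expectation (Theorem~\ref{thm:tie}).
\item On a class with up to four overlapping bundles per seller, an algorithm
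has ratio $2$, while no deterministic polynomial time truthful auction has
ratio $2^{\mathrm{poly}(N)}$ unless $\PP=\NP$ (Theorem~\ref{thm:four}).
\end{enumerate}
All ratios concern production cost in the worst case over bids. We make no
claim about the expected payment under a given prior.

The lower bounds of \cite{DV12,DSS15} make it hard for one bidder to choose
from his menu. Our menus have three entries, so we need a different argument.
We start from bids that reveal the solution of a hard problem. There the
approximation guarantee forces a certain decision. We then erase the solution
from the bids, one seller at a time, and truthfulness prevents the decision
from changing.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:det} treats
deterministic auctions, Section~\ref{sec:rand} randomized auctions, and
Section~\ref{sec:four} sellers with four bundles. Section~\ref{sec:end} lists
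open questions.

\section{The Model}
\label{sec:model}
A buyer needs one unit of each item in a finite set. As in
\cite[Section~4]{GN09}, we assume the following.
\begin{itemize}
\item Seller $i$ has two publicly known disjoint bundles $A_i$ and $B_i$. He
supplies $A_i$, $B_i$ or nothing. We call these options $A$, $B$ and
$\emptyset$.
\item Their costs are $a_i$, $b_i$ and $0$. The pair $(a_i,b_i)$ is private,
and utility is payment minus cost.
\item An allocation is \emph{feasible} if it covers every item. Surplus items
can be discarded, and some feasible allocation exists.
\end{itemize}
Unless stated otherwise, costs are arbitrary non-negative rationals written in
binary. An auction maps a market and bids to a feasible allocation and
payments. It has \emph{ratio} $\rho$ if, at every bid profile, the (expected)
total cost of its allocation is at most $\rho$ times the minimum $\OPT$.

A deterministic auction is \emph{truthful} if it is dominant strategy
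incentive compatible. A randomized auction is \emph{universally truthful} if
it is truthful for every outcome of its coins. It is \emph{truthful in
expectation} if the true bid maximizes a seller's expected utility for all
bids of the others.

Our lower bounds do not assume individual rationality. The auctions of
Theorems~\ref{thm:upper} and~\ref{thm:random} are ex-post individually rational
for every seller the buyer could do without. An indispensable seller can be
compensated by a fixed fee whenever his costs have a known upper bound.

\begin{definition}[Graph Market]
Let $G=(V,E)$ be a graph without isolated vertices. The items are $V\cup E$.
Each $v\in V$ is a seller, with $A_v$ the set of edges at $v$ and
$B_v=\{v\}$. One more seller, $0$, has $A_0=V$ and $B_0=E$.
\end{definition}

Thus there are two product lines, and one large seller can take over either
line but not both. The feasible allocations are of two kinds.
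\begin{itemize}
\item \emph{Regime $A$.} Seller $0$ supplies $A_0$, and the sellers in $V$ who
supply $A$ form a vertex cover. The others supply $B$ or nothing.
\item \emph{Regime $B$.} Every seller supplies $B$.
\end{itemize}
Indeed, without $A_0$ every $v$ must supply $B_v$, and then the edges must come
from $B_0$.

\begin{example}
Let seller $0$ bid $(w,0)$ and all others $(1,1)$. Regime $B$ costs $|V|$. The
best allocation in regime $A$ costs $w+|V|-\alpha(G)$, where $\alpha(G)$ is the
independence number. An approximation algorithm can ignore $\alpha(G)$ when it
is small compared with $|V|$. We will see that a deterministic truthful
auction cannot ignore such savings.
\end{example}

\begin{table}[ht]
\centering
\caption{Notation for graph markets}
\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
$N$ & Number of sellers, $|V|+1$\\ \hline
$y(S)$ & $\sum_{v\in S}y_v$, for weights $y\ge0$\\ \hline
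$\Lambda(y)$ & $\min\{\sum_{v\in V}y_v\xi_v:\ \xi\in[0,1]^V,\
\xi_u+\xi_v\ge1\text{ for }uv\in E\}$\\ \hline
$\Lambda_v(y)$ & The same minimum with $\xi_v=0$\\ \hline
$\ell_v(y)$ & Least value of $y_v\ge 0$ at which $\Lambda(y)=\Lambda_v(y)$\\ \hline
\end{tabular}
\end{table}

\subsection{Some Preliminaries}
Fix the bids of all sellers but one. Suppose that he supplies his bundles with
probabilities $x$ when he bids $c$, and $x'$ when he bids $c'$. Adding the two
incentive constraints gives \emph{weak monotonicity} \cite{BCL06}:
\begin{equation}
(c'-c)\cdot(x'-x)\le0. \label{eq:wmon}
\end{equation}
In a deterministic auction, a seller who supplies $A$ therefore cannot move to
$B$ when his $b-a$ strictly increases. Every seller supplies $B$ in regime
$B$, so we obtain the following.

\begin{lemma}
\label{lem:keep}
Suppose that a deterministic truthful auction on a graph market buys $A_v$
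from $v\in V$. If $v$ alone changes his bid, and $b_v-a_v$ strictly increases,
then the auction remains in regime $A$.
\end{lemma}

We also need standard facts about the linear programs in
Table~\ref{tab:notation}. Their extreme points are half-integral \cite{NT74}.
As a function of one weight, each optimal value is thus the minimum of at most
three affine functions, with slopes in $\{0,\frac12,1\}$. These can be
computed in polynomial time. Neither $\Lambda_v(y)$ nor $\ell_v(y)$ depends on
$y_v$, and $\ell_v(y)\le2\Lambda_v(y)$.

\begin{lemma}
\label{lem:lp}
The set $\{v:y_v\le\ell_v(y)\}$ is a vertex cover of weight at most
$2\Lambda(y)$.
\end{lemma}
\begin{proof}
If $y_v>\ell_v(y)$, a small decrease of $y_v$ leaves $\Lambda$ unchanged, so
$\xi_v=0$ in every optimal solution. Hence the set is a cover. If
$0<y_v\le\ell_v(y)$, some optimal solution has $\xi_v>0$. This is clear below
$\ell_v(y)$ and follows at $\ell_v(y)$ by continuity. By complementary
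slackness, the constraint of $v$ is then tight in every optimal dual solution.
Sum these constraints for one such solution, and note that each edge is
counted at most twice.
\end{proof}

Finally, we use three published results, and the fact that
$\NP\subseteq\mathrm{BPP}$ implies $\NP=\RP$.
\begin{enumerate}
\item[(F1)] For each $\epsilon>0$, it is NP-hard to approximate the maximum
independent set of an $n$-vertex graph within $n^{1-\epsilon}$
\cite{Has99,Zuc07}.
\item[(F2)] If a bounded-error polynomial time algorithm distinguishes
unsatisfiable formulas from uniquely satisfiable ones, then $\NP=\RP$
\cite{VV86}.
\item[(F3)] Given positive integer weights $w_v$ on the points
$v\in\mathbb F_q^2$, one can list all polynomials of degree at most $k$ whose
graph has weight greater than $(k\sum_vw_v^2)^{1/2}$, in time polynomial in
$q$ and $\sum_vw_v$ \cite{GS99}.
\end{enumerate}

\section{Deterministic Auctions when Bidders are XOR Minded}
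\label{sec:det}
We first observe that graph markets are easy if each seller is split in two.

\begin{proposition}
\label{prop:two}
Graph markets have a deterministic polynomial time algorithm with ratio $2$.
It can be made truthful if the $2N$ costs belong to $2N$ different agents.
\end{proposition}
\begin{proof}
If $a_0+\Lambda(a)\le b_0+b(V)$, choose regime $A$ with the cover of
Lemma~\ref{lem:lp}. Its cost is at most $2(a_0+\Lambda(a))\le2\,\OPT$.
Otherwise choose regime $B$, which is then optimal. A bundle that is bought is
still bought when its own cost falls, so threshold payments are truthful.
\end{proof}

\subsection{A Polynomial Lower Bound}
\begin{theorem}
\label{thm:main}
Let $\epsilon>0$. Unless $\NP=\RP$, no deterministic polynomial time truthful
auction has ratio $N^{1/4-\epsilon}$ on graph markets.
\end{theorem}

\begin{proof}
We use such an auction to find a large independent set in an arbitrary graph
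$H$ with $n$ vertices. Form $G$ by replacing each vertex $h$ with a clique
$K_h$ of $2n$ vertices, and joining $K_h$ completely to $K_{h'}$ when $hh'$ is
an edge. The graph market of $G$ has $N=2n^2+1$ sellers. Put
$\rho=\lceil N^{1/4-\epsilon}\rceil$ and $\eta=1/(2n)$.

We try each $s\in\{1,\dots,n\}$, and analyze the trial with $s=\alpha(H)$.
Seller $0$ bids $(w,0)$ throughout, where $w=s/(2\rho)$. The other sellers use
three bids:
\[
\text{idle}=(0,0),\qquad \text{high}=(1,1+\eta),\qquad
\text{spent}=(0,2\eta).
\]
The difference $b-a$ strictly increases along this list. Choose $v_h\in K_h$
uniformly and independently for each $h$. For $U\subseteq V(H)$, let $c(U)$ be
the profile in which the sellers $v_h$, $h\in U$, are high and the rest are
idle.

\medskip\noindent\emph{Step 1: with probability at least $1/2$, regime $A$ is
chosen at $c(V(H))$.}
Fix a maximum independent set $S$ of $H$. At $c(S)$ the idle sellers form a
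vertex cover, so $\OPT\le w$. Regime $B$ costs at least $s>\rho w$. Hence the
auction chooses regime $A$ at $c(S)$.

Add the other vertices of $H$ to $S$ one at a time, in a fixed order. Suppose
that regime $A$ is chosen at $c(U)$, and let $h$ be the next vertex. Since
$K_h$ is a clique, at most one of its $2n$ sellers does not supply $A$. The
profiles so far do not depend on the choice of $v_h$. So, conditionally on
them, $v_h$ supplies $A$ with probability at least $1-1/(2n)$. In that case
Lemma~\ref{lem:keep} gives regime $A$ at $c(U\cup\{h\})$. A union bound
completes the step.

\medskip\noindent\emph{Step 2: extracting an independent set.}
The profile $c(V(H))$ can be generated without knowing $S$. Run the auction on
it, and suppose that regime $A$ is chosen. While some high seller supplies
$A$, make one such seller spent and run the auction again. By
Lemma~\ref{lem:keep} the regime remains $A$. The process stops after at most
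$n$ changes.

Let $T$ be the set of $h$ for which $v_h$ is still high. None of these sellers
supplies $A$, so $T$ is independent in $H$. At the final profile, regime $B$
costs at most $|T|+2n\eta=|T|+1$, whereas the chosen allocation costs at least
$w$. Therefore $w\le\rho(|T|+1)$, and
\[
\max\{|T|,1\}\ \ge\ \frac{\alpha(H)}{4\rho^2}.
\]
Output the largest set found over all trials, or a single vertex if that is
larger. Since $4\rho^2=O(n^{1-4\epsilon})$, repetition and (F1) give
$\NP\subseteq\mathrm{BPP}$.
\end{proof}

The cliques are needed only because an auction may buy a useless $B_v$ in
regime $A$. If it never does so, take $G=H$, after setting isolated vertices
aside. By (\ref{eq:wmon}), an idle seller who supplies nothing still supplies
nothing when made high, so Step~1 always succeeds. For such auctions the bound
improves to $N^{1/2-\epsilon}$, assuming only $\PP\ne\NP$.

\subsection{Allocation and Payment Rules with a Linear Ratio}
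Buying useless bundles can in fact be helpful. The next auction uses them to
repair incentives.

\begin{theorem}
\label{thm:upper}
Suppose that a class of XOR minded markets has a deterministic polynomial time
algorithm with a finite ratio on all non-negative costs. Then it has a
deterministic polynomial time truthful auction with ratio $2N$.
\end{theorem}

\begin{proof}
With costs $0$ and $1$, the algorithm finds a feasible allocation that avoids a
given set of bundles whenever one exists.

Let each seller $i$ make two \emph{requests}. The first is not to supply his
dearer bundle, with priority $|a_i-b_i|$ (for equal costs, either bundle may be
named). The second is to supply nothing, with priority $\min\{a_i,b_i\}$. Sort
all requests by decreasing priority, with ties in a fixed order. Compare
allocations lexicographically by the requests they meet. A best feasible
allocation $x$ can be found greedily in polynomial time.

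Fix $i$. For $o\in\{A,B,\emptyset\}$, let $\sigma_o$ be the best pattern of the
\emph{other} sellers' requests met by a feasible allocation that gives option
$o$ to $i$. A pattern that does not exist counts as worst. These patterns can
also be found greedily, and they do not depend on the bid of $i$. By free
disposal, and after naming the two bundles suitably,
$\sigma_\emptyset\preceq\sigma_B\preceq\sigma_A$.

Let $\theta$ be the priority of the first request on which $\sigma_B$ differs
from $\sigma_A$. Take $\theta=0$ if they agree, and $\theta=\infty$ if
$\sigma_B$ does not exist. Define $t$ in the same way for $\sigma_\emptyset$
and $\sigma_A$. Then $0\le\theta\le t$. The pattern of $x$ is $\sigma_{x_i}$,
and we have three implications.
\begin{enumerate}
\item If $x_i=A$, then $a_i-b_i\le\theta$. Otherwise, changing to $B$ with
pattern $\sigma_B$ gains a request of higher priority than any it loses.
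\item If $x_i=B$, then $a_i-b_i\ge\theta$. Otherwise, change to $A$ with
pattern $\sigma_A$. If $a_i<b_i$, this gains a request of $i$ and does not
worsen the pattern. If $a_i\ge b_i$, it gains a request of priority
$\theta>a_i-b_i$ and loses no earlier one.
\item If $x_i\ne\emptyset$, then $\min\{a_i,b_i\}\le t$. Otherwise, changing to
$\emptyset$ with pattern $\sigma_\emptyset$ is an improvement.
\end{enumerate}

If $t<\infty$, offer $i$ the options $\emptyset,B,A$ at prices $0,t,t+\theta$.
If $\theta<t=\infty$, offer $B,A$ at prices $0,\theta$. If $\theta=\infty$,
offer only $A$, at price $0$. By the three implications, $x_i$ is a best option
for $i$ whenever $x_i\ne\emptyset$, and then we assign it. When
$x_i=\emptyset$, we assign any best option. The result is feasible because it
contains $x$. It is truthful because each seller receives a best option from a
menu that he cannot affect.

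Let $\gamma\le\OPT$ be the largest cost incurred by one seller in an optimal
allocation. That allocation meets every request of priority above $\gamma$,
and hence so does $x$. A seller with $x_i\ne\emptyset$ thus incurs at most
$2\gamma$. If $x_i=\emptyset$, then $\sigma_\emptyset$, and hence $\sigma_A$,
meets all requests of the others above $\gamma$. So $t\le\gamma$, and $i$
incurs at most his price, which is at most $2\gamma$. The total is at most
$2N\cdot\OPT$.
\end{proof}

\section{Randomized Auctions when Bidders are XOR Minded}
\label{sec:rand}
\subsection{A Constant Ratio on Graph Markets}
Step~2 above finds a bad profile that depends on the auction. Random coins can
hide that profile from an adversary.

\begin{theorem}
\label{thm:random}
Graph markets have a polynomial time universally truthful auction with ratio
$24$.
\end{theorem}

\subsubsection{Allocation and Payment Rules}
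For $i\in V\cup\{0\}$, put $d_i=a_i-b_i$, $y_i=\max\{d_i,0\}$ and
$z_i=\max\{-d_i,0\}$. Let
\[
L_0=y_0+\Lambda(y),\qquad L_u=y_0+\Lambda_u(y)\quad(u\in V).
\]
Draw $r_u$, $u\in V$, independently and uniformly from $\{1/K,2/K,\dots,1\}$,
where $K$ is the least power of two with $K\ge N$. Consider the tests
\[
T_0:\ \sum_{i\in V\cup\{0\}}z_i\ge L_0,\qquad\qquad
T_u:\ b_u\ge r_uL_u\quad(u\in V).
\]
Let $P$ be the set of indices of the tests that pass.

Seller $0$ supplies $A_0$ if $P\ne\emptyset$, and $B_0$ otherwise. The tests
depend on his bid only through $d_0$, and $P\ne\emptyset$ exactly when $d_0$ is
at most a finite threshold $\theta_0$. Pay him $\max\{\theta_0,0\}$ for $A_0$
and $\max\{-\theta_0,0\}$ for $B_0$.

For $v\in V$, the tests other than $T_v$ depend on his bid only through $d_v$.
Raising $d_v$ makes them no easier, and $T_0$ passes for very negative $d_v$.
So there is $\theta_v\in(-\infty,\infty]$, independent of his bid, such that
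\[
P\setminus\{v\}\ne\emptyset\quad\Longleftrightarrow\quad d_v\le\theta_v.
\]
Write $\ell_v=\ell_v(a)$. Offer $v$ the option $\emptyset$ at price $0$,
together with the following.
\begin{itemize}
\item If $\theta_v=\infty$, offer $A$ at price $\ell_v$.
\item If $\theta_v<\infty$, offer $B$ at price
$p_v=\max\{r_vL_v,\ \ell_v-\theta_v\}$, and $A$ at price $p_v+\theta_v$.
\end{itemize}
He receives a best option, with ties broken in the order $A,B,\emptyset$.

\subsubsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:random}]
No seller affects his own menu, so the auction is truthful for every $r$. The
thresholds can be computed in polynomial time from the affine functions
described before Lemma~\ref{lem:lp}.

\medskip\noindent\emph{Feasibility.}
If $P=\emptyset$, every $v$ has $d_v>\theta_v$ and $b_v<p_v$, so all sellers
supply $B$. Let $P\ne\emptyset$. Every $v\in V$ with $P\ne\{v\}$ has
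$d_v\le\theta_v$, so he does not supply $B$. His price for $A$ is at least
$\ell_v$, so he supplies $A$ if $a_v\le\ell_v$. By Lemma~\ref{lem:lp}, all
edges between such sellers are covered.

It remains to consider an edge $uv$ with $P=\{u\}$. As $L_u\ge y_v$, the test
$T_u$ fails for large $d_v$, so $\theta_v<\infty$. As $T_v$ fails, $b_v<p_v$.
Thus $v$ prefers $B$ to $\emptyset$ and weakly prefers $A$ to $B$. He supplies
$A$.

\medskip\noindent\emph{Three estimates.}
Let $F=\{v\in V:d_v\le\theta_v<\infty\}$.
\begin{enumerate}
\item[(i)] The sellers with $\theta_v=\infty$ incur at most $2\Lambda(a)$ in
total, by Lemma~\ref{lem:lp}. Any other $v\in V$ supplies $A$ only if $v\in F$.
So he incurs at most $b_v$, plus $y_v$ if $v\in F$.
\item[(ii)] For every $u\in P$ we have $y(F\setminus\{u\})\le2L_u$. To see
this, take $v\in F\setminus\{u\}$ with $y_v>0$. Raising $y_v$ eventually makes
$T_u$ fail without changing its left side, so it raises $L_u$. Hence
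$\xi_v\ge\frac12$ in any half-integral optimal solution for $L_u$, and the
inequality follows. If $u\in F$, a second test passes, and its inequality
bounds $y_u$. Also $F=\emptyset$ when $P=\emptyset$. So in all cases
$y(F)\le2\sum_{u\in P'}L_u$ for some $P'\subseteq P$ with $|P'|\le2$.
\item[(iii)] For $u\in V$ we have $\mathbf E[L_u\one_{u\in P}]\le b_u$, since
$\Pr[r_u\le x]\le x$ for $x\ge0$.
\end{enumerate}

\noindent\emph{Comparison with regime $B$.}
Let $\beta=b_0+b(V)$ and $Y=\sum_{u\in P}L_u$. If $T_0$ passes then
$L_0\le\beta$, so (iii) gives $\mathbf E[Y]\le2\beta$. If $P=\emptyset$, the
cost is $\beta$. Otherwise $L_0\le Y$. Using (i), (ii) and $a\le y+b$, the cost
is then at most
\[
a_0+2\Lambda(a)+\beta+y(F)\ \le\ (2L_0+2\beta)+\beta+2Y\ \le\ 3\beta+4Y.
\]
The expected cost is at most $11\beta$.

\medskip\noindent\emph{Comparison with regime $A$.}
Let $C$ be a vertex cover that minimizes $Z=a_0+a(C)$, and let
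$J=V\setminus C$. Whatever the sellers in $J$ bid,
\begin{equation}
L_u\le Z\qquad\text{for all }u\in J\cup\{0\}. \label{eq:robust}
\end{equation}
Suppose first that $z_0+z(C)\ge Z$. Then $T_0$ passes, nobody supplies $B$, and
$\theta_v=\infty$ for all $v\in J$. The cost is at most
$Z+2\Lambda(a)\le3Z$.

Now suppose that $z_0+z(C)<Z$, so that $Z>0$. Since
$\max\{a_i,b_i\}=a_i+z_i$, the sellers outside $J$ incur at most $2Z$, and
$b(C)\le2Z$. The sellers with $\theta_v=\infty$ incur at most $2Z$. By (ii),
(iii) and (\ref{eq:robust}),
\[
\mathbf E[y(F)]\le4Z+2b(C)\le8Z.
\]
It remains to account for $J'=\{v\in J:\theta_v<\infty\}$.

Put $q_u=\min\{1,b_u/Z\}$ and $Q=\sum_{u\in J}q_u$. By (\ref{eq:robust}), a
seller $v\in J$ lies outside $J'$ as soon as $r_u\le q_u$ for some
$u\in J\setminus\{v\}$. Each of these independent events has probability at
least $q_u-1/K$. Hence $\Pr[v\in J']\le e^{2-Q}$. The expected sum of $b_v$
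over those $v\in J'$ with $b_v<Z$ is therefore at most $ZQe^{2-Q}\le eZ$.

If two sellers in $J$ have $b_v\ge Z$, then $J'=\emptyset$. Suppose that
exactly one does, say $h$, and consider the event $h\in J'$. We have
$L_h\le Z$ and $\ell_h\le2Z$. Also $\theta_h\ge-Z$, because $T_0$ passes at
$d_h=-Z$. So his price for $B$ is at most $3Z$, and his price for $A$ is at
most $\max\{Z+\theta_h,2Z\}$. He can thus incur more than $3Z$ only by
supplying $A$ with $a_h>3Z$ and
\[
\theta_h\ \ge\ a_h-Z\ >\ \max\{2Z,\ 2a_h/3\}.
\]
In that case apply (ii) to the profile in which $d_h=\theta_h$. Some test
$T_u$ with $u\ne h$ passes there, and $\theta_h\le2L_u$. By (\ref{eq:robust}),
$u\in C$. Hence $\theta_h\le2b_u/r_u$, and so $r_u\le3b_u/a_h$. The probability
that some $u\in C$ satisfies this is at most $3b(C)/a_h\le6Z/a_h$. So $h$
contributes at most $3Z+6Z$ in expectation.

The expected cost is at most $(2+2+8+e+9)Z<24Z$. Since
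$\OPT=\min\{\beta,Z\}$, the theorem follows.
\end{proof}

\subsection{The Case when Randomization Does Not Help}
The preceding auction can single out one seller and excuse him from supplying.
We now make it hard to find any seller who can be excused. The use of list
decoding in lower bounds for truthful mechanisms is due to Dobzinski and
Vondr\'ak \cite{DV12}, who use it to encode valuations. Here it provides the
approximation algorithm.

\begin{theorem}
\label{thm:tie}
For each $\epsilon\in(0,\frac14)$ there is a class of XOR minded markets, in
which each seller's costs lie in a public subinterval of $[1,N]$, such that
\begin{enumerate}
\item a deterministic polynomial time algorithm has ratio $1+o(1)$;
\item unless $\NP=\RP$, no polynomial time auction that is truthful in
expectation has ratio $N^{1/4-\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may take $\epsilon$ rational. Let $\psi$ be a formula of sufficiently large
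length $m$, with $k\le m$ variables. Choose a prime $q\in[m^D,2m^D]$, where
$D=D(\epsilon)$ is a large constant. For $u\in\{0,1\}^k$, let
$f_u(X)=\sum_ju_jX^{j-1}$, and let $S_u\subseteq\mathbb F_q^2$ be the graph of
$f_u$. Take a circuit that computes from $u$ the value $\psi(u)$ and the bits
of $f_u(i)$ for all $i\in\mathbb F_q$. It needs $q(m+\log q)^{O(1)}$ wires. For
large $D$, it has at most $q^{3/2}$ wires and $k\le q^{\epsilon/2}$.

The market has a seller for each wire, a seller for each point of
$\mathbb F_q^2$, and a seller $0$. Thus $q^2\le N\le2q^2$. Point sellers have
costs in $[1,R]$, where $R=\lceil q^{2-\epsilon}\rceil$. The others have costs
in $[1,2]$. The formula is part of the description of the market.

We write each item as a clause that lists the bundles containing it. For a
wire, $A$ means true and $B$ means false. The items are:
\begin{itemize}
\item the usual clauses stating that every gate is evaluated correctly;
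\item $A_0\vee B_v$, for each point $v$;
\item $B_0\vee A_v\vee\mu$, for each point $v=(i,j)$ and each output literal
$\mu$ in the conjunction ``$\psi(u)=1$ and $f_u(i)=j$''.
\end{itemize}
No clause names both bundles of a seller, so these bundles are disjoint.

If seller $0$ does not supply $A_0$, all point sellers supply $B$. Call this
regime $B$, and call the other case regime $A$. Giving arbitrary values to the
wires that supply nothing yields a correct computation on some input $u$. So
in regime $A$, a point seller $v$ can avoid $A$ only if $\psi(u)=1$ and
$v\in S_u$. Conversely, let the wires follow the computation on $u$. Then
seller $0$ and the point sellers may all supply $B$, or all supply $A$. In the
latter case $S_u$ may be excused if $\psi(u)=1$.

\medskip\noindent\emph{The algorithm.}
Let $W=a(\mathbb F_q^2)\ge q^2$ and $\gamma=\sqrt{2kR}/q=o(1)$. The weights
$w_v=\lceil a_v\rceil$ satisfy $k\sum_vw_v^2\le2kRW\le(\gamma W)^2$. By (F3), we
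can list all $u$ with $a(S_u)>\gamma W$. Return the cheapest among the all-$B$
allocation, the all-$A$ allocation, and the allocations that excuse $S_u$ for a
listed satisfying $u$.

A set $S_u$ that is not listed saves at most $\gamma W$. The wires and seller
$0$ cost $O(q^{3/2})$ in total, whereas $\OPT\ge q^2-q$. So the ratio is
$1+o(1)$.

\medskip\noindent\emph{The lower bound.}
Let $\rho=N^{1/4-\epsilon}=O(q^{1/2-2\epsilon})$ and $d=\lceil8\rho\rceil$. The
wires and seller $0$ always bid $(1,1)$. In the \emph{test profile}, every
point seller makes the \emph{test bid} $(R,R-d-1)$. Let $\pi$ be the
probability of regime $A$. A point seller who can never be excused supplies
$A$ and $B$ with probabilities $\pi$ and $1-\pi$. By (\ref{eq:wmon}), $\pi$
cannot rise when his $a-b$ strictly rises, and cannot fall when it strictly
falls.

Suppose that $\psi$ is unsatisfiable, and let all point sellers bid $(d+1,1)$.
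Then $\OPT\le2q^2$, and regime $A$ costs at least $dq^2$. Hence
$\pi\le2\rho/d\le\frac14$. Move the point sellers to the test bid one at a
time. Each move raises $a-b$ from $d$ to $d+1$. So $\pi\le\frac14$ at the test
profile.

Suppose that $\psi$ has exactly one satisfying assignment $u$. Let the $q$
sellers in $S_u$ make the test bid, and let the other point sellers bid
$(d+3,1)$. Excusing $S_u$ shows that $\OPT\le2(d+3)q^2$. Regime $B$ costs at
least $q(R-d-1)$. Hence
\[
1-\pi\ \le\ \frac{2\rho(d+3)q}{R-d-1}\ =\ O(q^{-3\epsilon}).
\]
The point sellers outside $S_u$ can never be excused. Moving each of them to
the test bid lowers $a-b$ from $d+2$ to $d+1$. So $\pi\ge\frac34$ at the test
profile.

One run of the auction on the test profile distinguishes the two cases with
bounded error. By (F2), $\NP=\RP$.
\end{proof}

\section{The Case when Sellers Offer Four Bundles}
\label{sec:four}
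We now let each seller supply at most one of up to four public bundles, which
may overlap. Theorem~\ref{thm:upper} has no analogue here.

Given a graph $G=(V,E)$, take as items the edges and three items $v_1,v_2,v_3$
for each $v\in V$. Seller $v$ offers $\{v_1\}$, $\{v_2\}$, $\{v_3\}$, and a
\emph{large} bundle made of $v_1$ and the edges at $v$. Seller $0$ offers three
bundles. His $r$th bundle contains all items $v_j$ with $j\ne r$, and also all
edges if $r\ne1$.

In a feasible allocation, seller $0$ supplies some bundle $r$, which we call
the regime. Each $v$ must then cover $v_r$. In regime $1$, the sellers of large
bundles must form a vertex cover.

\begin{theorem}
\label{thm:four}
These markets have a deterministic polynomial time algorithm with ratio $2$.
Unless $\PP=\NP$, they have no deterministic polynomial time truthful auction
with ratio $2^{p(N)}$, for any polynomial $p$.
\end{theorem}

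\begin{proof}
Regimes $2$ and $3$ contain one allocation each. For regime $1$, buy the large
bundle from every $v$ for whom it is no dearer than $\{v_1\}$. Cover the
remaining edges by Lemma~\ref{lem:lp}, with the extra costs of the large
bundles as weights. The best of the three allocations has ratio $2$.

Consider a truthful auction with ratio $\rho=2^{p(N)}$. Let $w=(w_1,w_2,w_3)$
be the bid of seller $0$. Let $v$ bid $t^r_v$ for $\{v_r\}$ and
$t^1_v+\delta_v$ for his large bundle, with $\delta_v\ge0$. Write
$c=(t^1,t^2,t^3,\delta)$. Seller $0$ can force any regime by bidding high
enough on the other two. His payment depends only on $c$ and the regime $r$;
call it $-\Phi_r(c)$. By truthfulness, the chosen regime minimizes
$w_r+\Phi_r(c)$. Put $D_{rs}=\Phi_r-\Phi_s$. We will use the following
property.
\begin{quote}
$(*)$ Suppose that one seller in $V$ changes his bid, and each of his bundles
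for regime $r$ rises in cost by strictly more than each of his bundles for
regime $s$. Then $D_{rs}$ does not decrease.
\end{quote}
Indeed, if it did, choose $w_s-w_r$ strictly between the two values and make
the third entry of $w$ large. The regime would move from $s$ to $r$,
contradicting (\ref{eq:wmon}).

\medskip\noindent\emph{Step 1: linearity.}
This is a version of Roberts' theorem \cite{Rob79}, which we prove directly.
Write $\gg$ for strict inequality in every coordinate. Fix $\delta$. For
$x\in\mathbb Q^V$, let $f(x)$ be the infimum of $D_{12}(c)$ over profiles with
this $\delta$ and $t^1-t^2\gg x$. Apply $(*)$ to all sellers in turn. It shows
that $f(x)$ is finite and equals the limit of $D_{12}$ along any sequence of
such profiles with $t^1-t^2=x+\eta\one$, $\eta\downarrow0$.

Define $g$ from $D_{23}$ and $t^2-t^3$, and $h$ from $D_{13}$ and $t^1-t^3$, in
the same way. For $D_{23}$, property $(*)$ also allows $\delta$ to change, so
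$g$ does not depend on $\delta$. Taking limits in $D_{12}+D_{23}=D_{13}$ gives
\[
f(x)+g(x')=h(x+x')\qquad\text{for all }x,x'\in\mathbb Q^V.
\]
Hence $f-f(0)=g-g(0)$ is additive on $\mathbb Q^V$, and therefore linear. A
profile with $t^1-t^2=x$ satisfies $f(x-\eta\one)\le D_{12}(c)\le f(x)$ for all
rational $\eta>0$. We conclude that
\[
D_{12}(c)=\lambda\cdot(t^1-t^2)+\kappa(\delta),
\]
where $\lambda\in\mathbb R^V$ does not depend on $\delta$.

From now on $w_3$ is large enough to exclude regime $3$. Suppose that the
support of $\delta$ is independent, and take $t^1=t^2=0$. If $w_1=0<w_2$, only
regime $1$ can cost zero, so it is chosen. If $w_2=0<w_1$, the same holds for
regime $2$. Thus $\kappa(\delta)=0$ for such $\delta$.

Next take $\delta=t^2=0$, $w_1=0$, and let $t^1$ be the unit vector of $v$.
Regimes $1$ and $2$ cost $1$ and $w_2$, and the auction switches between them
at $w_2=\lambda_v$. Hence $1/\rho\le\lambda_v\le\rho$.

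\medskip\noindent\emph{Step 2: $\kappa(\delta)$ is the minimum of
$\sum_{v\in C}\lambda_v\delta_v$ over vertex covers $C$.}
Let $C$ be a cover, and let $\delta'$ equal $0$ on $C$ and $\delta$ elsewhere.
Move from $(0,0,0,\delta')$ to $(0,\delta-\delta'+\eta\one,0,\delta)$ one
seller at a time. By $(*)$, $D_{12}$ does not increase. So
$\kappa(\delta)\le\lambda\cdot(\delta-\delta'+\eta\one)$, and $\eta\to0$ gives
one inequality.

For the other, start at $(0,0,0,\delta)$ with $w_2-w_1>\kappa(\delta)$, so that
regime $1$ is chosen. While some seller $v$ with positive current $\delta_v$
supplies his large bundle, change his bid to $t^1_v=\delta_v$ and
$t^2_v=t^3_v=\eta$, and reset $\delta_v$ to $0$. His large bundle keeps its
cost, and his other bundles become dearer. He must supply something, so by
(\ref{eq:wmon}) he keeps the large bundle. The regime remains $1$.

At the end, the support of the current $\delta$ is independent. Let $C$ be the
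set of changed sellers. In terms of the original $\delta$, the set $C$ together
with the zeros of $\delta$ is a cover. Since regime $1$ is chosen,
$\sum_{v\in C}\lambda_v(\delta_v-\eta)\le w_2-w_1$. Let $\eta\to0$ and
$w_2-w_1\to\kappa(\delta)$.

\medskip\noindent\emph{Step 3: solving vertex cover.}
Binary search on $w_2$, at the profiles that end Step~1, finds in polynomial
time rationals $\delta_v$ with $1-\frac1{3|V|}\le\lambda_v\delta_v\le1$. By
Step~2, $\tau-\frac13\le\kappa(\delta)\le\tau$, where $\tau$ is the size of a
minimum vertex cover. So, for an integer $k$, we have $\tau\le k$ exactly when
regime $1$ is chosen at $(0,0,0,\delta)$ with $w_1=0$ and $w_2=k+\frac12$. In
all these runs any $w_3>\rho w_2$ excludes regime $3$, so the bids have
polynomial length. Hence $\PP=\NP$.
\end{proof}

\section{Conclusion}
\label{sec:end}
For the worst case production cost, we have shown the following.
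\begin{itemize}
\item On graph markets, the best ratio of a deterministic polynomial time
truthful auction lies between $N^{1/4-\epsilon}$ and $2N$ unless $\NP=\RP$.
Algorithms and universally truthful auctions achieve constants.
\item On a specially constructed class with two bundles per seller and bounded
costs, the same lower bound holds for truthfulness in expectation.
\item With four overlapping bundles, even the ratio $2^{\mathrm{poly}(N)}$ can
be out of reach of deterministic polynomial time truthful auctions unless
$\PP=\NP$, although an algorithm has ratio $2$.
\end{itemize}
We do not know the right exponent for two bundles, or whether a polynomial
ratio is always possible with three. Our arguments rely on the buyer's need to
cover every item. They do not settle the corresponding question for forward
auctions with multi-minded bidders (see \cite{EG26}), where a bidder can
always be left out.

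\end{document}
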